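# Dominance among Two Stage Bayes Estimators of the Mean of a Multivariate Normal Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p\ge3$, and consider Bayes estimators of a $p$-variate normal mean under a two stage prior whose mixing density satisfies Faith's monotonicity condition. Multiplying the density by powers of the shrinkage coefficient gives a family $\delta_c$, indexed by the limiting shrinkage constant $c>0$. We prove that $\delta_{c'}$ dominates $\delta_c$ if and only if $c<c'\le 2(p-2)-c$. Each member with $c<p-2$ therefore has explicit admissible improvements. A suggestion of Morris and Lysy is confirmed for beta priors satisfying Faith's condition and refuted for certain other beta priors. We also find the exact order when the variance is unknown and has the invariant prior, for $c,c'<p+n$, where $n$ is the residual degrees of freedom.

## 1. Introduction

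### 1.1. Background and Definitions

Suppose that $X\sim N_p(\theta,I_p)$ with $p\ge3$, and put $q=p-2$. An estimator $\delta$ of $\theta$ has risk $R(\theta,\delta)=E_\theta|\delta(X)-\theta|^2$. It is minimax when its risk never exceeds $p$.

**Definition 1.1.1.** An estimator $\delta'$ *dominates* $\delta$ if $R(\theta,\delta')\le R(\theta,\delta)$ for all $\theta$, with strict inequality somewhere. It *strictly dominates* $\delta$ if the inequality is strict for every $\theta$. An estimator that is not dominated is *admissible*.

We use the two stage priors
$$\theta\mid t\sim N_p\Big(0,\frac{t}{1-t}I_p\Big),\qquad t\sim h(t),\quad 0<t<1,\tag{1.1.1}$$
where $h$ may be improper. With $\lambda=1-t$, the Bayes estimator is $\delta_h(x)=\{1-E(\lambda\mid x)\}x$. As in Choi [2], let
$$l(t)=(t-1)h'(t)/h(t).$$

**Definition 1.1.2.** A positive, continuously differentiable $h$ is *regular* if $l$ is bounded above, $l(1^-)$ exists, and the *index*
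$$c=2l(1^-)+p+2$$
is positive. It is a *Faith density* if, in addition, $l$ is nondecreasing.

We shall see that $|x|^2E(\lambda\mid x)\to c$ as $|x|\to\infty$. The main examples are the beta densities
$$h_{c,b}(t)=t^b(1-t)^{(c-p)/2-1},\qquad c>0,\quad b>-1,\tag{1.1.2}$$
whose Bayes estimators we denote by $\delta_{c,b}$. These are Faith densities exactly when $b\ge0$. Strawderman [15] used $b=0$. Choi's class has $b=p/2$ and $c=2\alpha(p-2)+2$.

We shall use two known results.

* **(F)** If $h$ is a Faith density with $c\le 2(p-2)$, then $\delta_h$ is minimax (Faith [5]; see [2, Lemma 3.1.1]).
* **(B)** A generalized Bayes estimator $\{1-r(|x|^2)/|x|^2\}x$ with bounded risk is admissible if $r(\infty)>p-2$ and inadmissible if $r(\infty)<p-2$ (Brown [1]; see [2, Lemma 3.2.1]).

Choi applied these results to obtain one threshold in $\alpha$ for minimaxity and another for admissibility. Neither result compares two members of the class. We ask: *which members dominate which?*

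For the James–Stein estimators $(1-c/|x|^2)x$ the answer is immediate, because their risk is $p+c(c-2q)E_\theta|X|^{-2}$. For Bayes estimators this formula describes only the leading behaviour as $|\theta|\to\infty$. Morris and Lysy [13, Section 2.1, (f) and (h)] made that asymptotic comparison for the family (1.1.2). They suggested that a member with $c<p-2$ could be improved for all $\theta$ by some member with $c=p-2$.

Maruyama and Strawderman [11, Section 2], following DasGupta and Strawderman [3], construct an estimator dominating an inadmissible spherically symmetric Bayes rule. Their estimator is itself inadmissible, and they point out the difficulty of finding an admissible one. Kubokawa [8] showed that $\delta_{p-2,0}$ dominates the James–Stein estimator, which is not a Bayes rule. Improving a prior by multiplying it by a shrinkage factor is familiar from large sample theory (Komaki [7]). The comparisons below hold exactly, at every $\theta$.

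### 1.2. Outline

Chapter 2 collects the risk identities. In Chapter 3 we extend (F) to a comparison of two priors and derive three consequences.

1. Among the multiples $(1-t)^s h(t)$ of a Faith density, index $c'$ dominates index $c$ if and only if $c<c'\le2(p-2)-c$. This is the James–Stein order (Theorem 3.1.1).
2. Every Bayes estimator from a Faith density with $c<p-2$ is dominated by an explicit admissible minimax one. A bounded departure from monotonicity of $l$ is allowed (Theorem 3.2.1).
3. The suggestion of Morris and Lysy is true for $b\ge0$. It is false when $b$ is near $-1$ and $c$ is sufficiently near $p-2$ (Theorem 3.3.1).

Chapter 4 gives the exact order for Faith densities when the variance is unknown, under the invariant scale prior and for indices below $p+n$. The comparison lemma is proved in the Appendix.

Integration by parts in the mixing variable, followed by a covariance inequality, is the method of [2], [5] and [6]. The new step is to centre both posterior distributions at the average of their means. This cancels the quadratic terms in the risk difference.

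## 2. Two Stage Bayes Estimators

Put
$$z=\tfrac12|x|^2,\qquad u=\lambda z,\qquad d\nu=d\lambda/\lambda,\qquad k(\lambda)=\lambda^{p/2+1}h(1-\lambda).$$
If $\int_0^1k\,d\nu<\infty$, the posterior density of $\lambda$ with respect to $\nu$ is $f(\lambda)\propto k(\lambda)e^{-\lambda z}$. Unless $\theta$ is indicated, expectations refer to $f$. Let $\rho=Eu$.

For regular $h$, write $a=c/2$ and $L(\lambda)=-2-l(1-\lambda)$. Then
$$\lambda k'/k=q/2-L.$$
This function is bounded above by some $A>0$ and tends to $a$ as $\lambda\to0$. Hence $k(\lambda)=\lambda^{a+o(1)}$ at $0$, and $k(1^-)$ exists and is finite because $\lambda^{-A}k$ is nonincreasing. Also $k'\le Ak/\lambda$, so $\int_0^1|k'|\,d\lambda<\infty$ and $E|L|<\infty$.

We shall use the following elementary fact. If $F$ is bounded and $|x|^jF(x)\to C$ as $|x|\to\infty$, then
$$|\theta|^jE_\theta F(X)\to C\qquad(|\theta|\to\infty).\tag{2.1}$$
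To see this, split the expectation according to whether $|X-\theta|\le|\theta|/2$.

**Lemma 2.1.** *Let the mixing densities be positive, with $\int k\,d\nu<\infty$, and put $Z=|X|^2/2$.*

*(i) $R(\theta,\delta_h)=p+2E_\theta\{Q(Z)/Z\}$, where $Q=\rho^2-p\rho+2\operatorname{Var}u$.*

*(ii) If $h_2/h_1$ is nonincreasing in $t$ and nonconstant, then $R(0,\delta_{h_2})<R(0,\delta_{h_1})$.*

*(iii) If $h$ is regular, then $2\rho\to c$ as $z\to\infty$, the risk is bounded, and $|\theta|^2\{R(\theta,\delta_h)-p\}\to c(c-2q)$.*

**Proof.** Part (i) is Stein's identity [14], since $\frac{d}{dz}E\lambda=-\operatorname{Var}\lambda$.

For (ii), the monotone likelihood ratio gives $0<E_2(t\mid x)<E_1(t\mid x)$, and $R(0,\delta_h)=E_0\{E(t\mid X)^2|X|^2\}$.

For (iii), the density of $u$ is proportional to $u^{-1}e^{-u}k(u/z)/k(1/z)$ on $(0,z)$. The ratio $k(u/z)/k(1/z)$ tends to $u^a$. For large $z$ it is at most $u^{a/2}$ when $u\le1$, and at most $u^A$ when $u\ge1$. Thus the moments of $u$ converge to those of the Gamma$(a)$ law, so $\rho\to a$ and $Q\to a(a-q)$. Since $0<u<z$, the function $Q/z$ is also bounded near $0$. Now apply (2.1). ∎

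**Lemma 2.2.** *If $h$ is regular, then for all $z>0$ and all real $\gamma$,*
$$Q=\gamma(\gamma-q)-(\rho-\gamma)^2-2\Big\{\int_0^1L\,(u-\gamma)f\,d\nu+(z-\gamma)f(1^-)\Big\}.\tag{2.2}$$

**Proof.** Integrate the identity
$$\lambda\frac{d}{d\lambda}\{(u-\gamma)f\}=\{u+(q/2-L-u)(u-\gamma)\}f$$
with respect to $\nu$, using $f(0^+)=0$. The expression in braces in (2.2) is then seen to equal
$$\tfrac p2\rho-\tfrac q2\gamma-\operatorname{Var}u-\rho^2+\gamma\rho .$$
Substitution gives (2.2). ∎

For the next lemma, let $f_1,f_2$ be positive continuous probability densities with respect to $\nu$, with finite limits at $1$. Fix $z>0$ and let $\rho_i=E_iu$. For $0\le s<1$ define
$$P_i(s)=\int_s^1f_i\,d\nu,\qquad \mu_i(s)=E_i(u\mid\lambda>s).$$
At the endpoint, set $P_i(1)=f_i(1^-)$ and $\mu_i(1)=z$.

**Lemma 2.3.** *Suppose that $f_2/f_1$ is nondecreasing and nonconstant.*

*(i) We have $\rho_2>\rho_1$. On $[0,1]$ we have $P_2\ge P_1$, $\mu_2\ge\mu_1$ and $\mu_i\ge\rho_i$. The inequalities $P_2\ge P_1$ and $\mu_i\ge\rho_i$ are strict for $0<s<1$, and also for $s=1$ if $f_1(1^-)>0$.*

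*(ii) Let $G\ge0$ be continuous and nondecreasing, with $E_iG<\infty$. Let $\omega_G$ be the measure on $[0,1]$ that has mass $G(0^+)$ at $0$, equals $dG$ on $(0,1)$, and has mass one at $1$. For every affine function $\psi$,*
$$\int_0^1G\,\psi(u)f_i\,d\nu+\psi(z)f_i(1^-)=\int_{[0,1]}P_i\,\psi(\mu_i)\,d\omega_G.\tag{2.3}$$

**Proof.** The function $f_2-f_1$ has integral zero. It is negative near $0$, positive near $1$, and changes sign once. Hence $P_2>P_1$ on $(0,1)$ and $\rho_2>\rho_1$. The assertions about $P_i(1)$ follow because the limit of $f_2/f_1$ at $1$ exceeds one.

The conditional densities on $(s,1)$ also have a nondecreasing ratio, which gives $\mu_2\ge\mu_1$. Conditioning on $\lambda>s>0$ strictly increases the mean of $u$, and $z>\rho_i$. This proves (i).

Part (ii) is Fubini's theorem applied to $G(\lambda)=\omega_G([0,\lambda))$. ∎

## 3. Dominance and Admissibility of Two Stage Bayes Estimators

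### 3.1. Dominance

The following lemma is the analogue of (F) for two priors.

**Lemma 3.1.1.** *Let $h_1,h_2$ be regular, with indices $c_1,c_2$. Suppose that*

*(i) $l_1+l_2$ is nondecreasing, and*

*(ii) $l_2-l_1$ is nondecreasing, nonnegative and not identically zero.*

*Then $\delta_{h_2}$ dominates $\delta_{h_1}$ if and only if $c_1+c_2\le2(p-2)$. In that case the dominance is strict.*

**Proof.** See the Appendix.

Fix a Faith density $h$ of index $c_0$. For $c>0$ put
$$h_c(t)=(1-t)^{(c-c_0)/2}h(t),\qquad \delta_c=\delta_{h_c}.\tag{3.1.1}$$
Each $h_c$ is a Faith density of index $c$.

**Theorem 3.1.1.** *For every Faith density $h$ and all $c,c'>0$, the estimator $\delta_{c'}$ dominates $\delta_c$ if and only if*
$$c<c'\le2(p-2)-c.\tag{3.1.2}$$
*When (3.1.2) holds, the dominance is strict.*

**Proof.** If $c'=c$ the estimators coincide. If $c'<c$, Lemma 2.1(ii) shows that $\delta_{c'}$ has the larger risk at $0$. If $c'>c$, apply Lemma 3.1.1 to $h_c$ and $h_{c'}$. Here $l_1+l_2$ is nondecreasing and $l_2-l_1$ is the positive constant $(c'-c)/2$. ∎

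**Corollary 3.1.1.** *In Choi's class, let $\alpha,\alpha'>-1/(p-2)$. The estimator with parameter $\alpha'$ dominates the one with parameter $\alpha$ if and only if*
$$\alpha<\alpha'\le1-\frac{2}{p-2}-\alpha .$$

**Remark 3.1.1.** Both of Choi's thresholds lie on the boundary line $\alpha+\alpha'=1-2/(p-2)$. At the end $\alpha=-1/(p-2)$, where the estimator degenerates to $X$, the line gives the minimaxity bound $\alpha'=1-1/(p-2)$. It meets the diagonal at the admissibility threshold $\alpha=\frac12-1/(p-2)$.

**Remark 3.1.2.** For each fixed $\theta$, the risk $R(\theta,\delta_c)$ is strictly decreasing in $c$ on $(0,p-2]$. In particular, if $b\ge0$ and $c<p-2$, then $\delta_{p-2,b}$ strictly dominates $\delta_{c,b}$. This proves the suggestion of Morris and Lysy for $b\ge0$.

### 3.2. Admissible Improvements

Let $U(t)$ and $D(t)$ be the upward and downward variations of $l$ on $[t,1)$. For a Faith density, $D\equiv0$.

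**Theorem 3.2.1.** *Let $h$ be regular with index $c<p-2$, and suppose that $D(0^+)\le(p-2-c)/2$. Define*
$$l^*(t)=-4-l(1^-)-U(t)-D(t),\qquad h^*(t)=\exp\Big\{-\int_{1/2}^t\frac{l^*(s)}{1-s}\,ds\Big\}.$$
*Then $\delta_{h^*}$ is admissible and minimax, and it strictly dominates $\delta_h$. If $h$ is a Faith density, then $h^*(t)\propto(1-t)^{p-2-c}h(t)$.*

**Proof.** The function $l$ is continuous, has finite downward variation, and has a finite limit at $1$. Hence $U$ and $D$ are finite, continuous and nonincreasing, they vanish at $1^-$, and
$$l(t)=l(1^-)-U(t)+D(t).$$
It follows that $h^*$ is a Faith density with index $2q-c\in(q,2q)$. By (F), (B) and Lemma 2.1(iii), $\delta_{h^*}$ is minimax and admissible. Moreover,
$$l+l^*=-4-2U,\qquad l^*-l=q-c-2D .$$
Both functions are nondecreasing. The second is nonnegative, and it is positive near $1$. Lemma 3.1.1 now gives strict dominance. If $D\equiv0$, then $l^*-l=q-c$, which gives the last assertion. ∎

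**Remark 3.2.1.** In (3.1.1), $h_{c'}(t)=(1-t)^{(c'-p)/2-1}g(1-t)$, where $g$ is positive and nonincreasing and $g(\lambda)=\lambda^{o(1)}$ at $0$. Thus $h_{c'}$ is proper exactly when $c'>p$. By (3.1.2), $\delta_c$ is dominated by a member of its family with a proper prior if and only if $c<p-4$. The formal case $c=0$ is Strawderman's condition $p\ge5$.

**Remark 3.2.2.** The priors studied in [11] are
$$h(t)=t^b(1-t)^{-\xi-2}\{1-\log(1-t)\}^\kappa .$$
For $b\ge0$ and $0<\xi<q/2$, they are regular with $c=q-2\xi$ and $D(0^+)\le\max(0,-\kappa)$. So Theorem 3.2.1 supplies an admissible improvement when also $\kappa\ge-\xi$.

At $\xi=0$ the index is $p-2$, and the estimator is inadmissible for $\kappa>1$ by [11, Theorem 1.1]. Our results give no improvement in that case.

### 3.3. Beta Priors outside Faith's Class

The monotonicity assumption in Theorem 3.1.1 cannot simply be dropped.

**Theorem 3.3.1.** *(i) If $-1<b<0$ and $0<c<p-2$, then $\delta_{2(p-2)-c,\,b}$ does not dominate $\delta_{c,b}$. Hence, for fixed $b>-1$, the order in the family (1.1.2) is given by (3.1.2) if and only if $b\ge0$.*

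*(ii) There is $b_0\in(-1,0)$, depending on $p$, with the following property. For each $b\in(-1,b_0)$ and all $c<p-2$ sufficiently close to $p-2$, the estimator $\delta_{c,b}$ is inadmissible, but no $\delta_{c',b'}$ with $c'>0$ and $b'>-1$ dominates it.*

**Proof.** Write $a=c/2$ and $R(\theta;a,b)=R(\theta,\delta_{2a,b})$.

*Step 1: large $\theta$.* Expanding $(1-u/z)^b$ on $u<z/2$ gives
$$N(a):=\frac1{\Gamma(a)}\int_0^zu^{a-1}(1-u/z)^be^{-u}\,du=1-\frac{ab}{z}+O(z^{-2}).$$
The error is uniform for complex $(a,b)$ in compact subsets of $\{\operatorname{Re}a>0,\ \operatorname{Re}b>-1\}$. Now $Eu=aN(a+1)/N(a)$ and $Eu^2=a(a+1)N(a+2)/N(a)$. Therefore
$$Q=a(a-q)-\frac{ab(2a+4-p)}{z}+O(z^{-2}).\tag{3.3.1}$$
By Cauchy's estimates, this expansion may be differentiated in $a$ and $b$. Also $Q/z$ is smooth in $(z,a,b)$ for $z\ge0$. Hence the risk is bounded in $\theta$ and continuously differentiable in $(a,b)$. Since $2\rho\to c$, (B) gives inadmissibility for $c<q$.

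If $a<a'$ and $a+a'=q$, then (3.3.1) and (2.1) give
$$|\theta|^4\{R(\theta;a',b)-R(\theta;a,b)\}\to-8bp(a'-a).$$
This limit is positive when $b<0$. Together with Theorem 3.1.1, this proves (i).

In the same way, at $a=q/2$,
$$|\theta|^4\partial_aR\to-8bp,\qquad |\theta|^4\partial_bR\to-8q,\tag{3.3.2}$$
and
$$|\theta|^4\{R(\theta;q/2,b')-R(\theta;q/2,b)\}\to8q(b-b').\tag{3.3.3}$$

*Step 2: the origin.* Put $\beta=b+1$, and let $M(z)=M(\beta;a+\beta;z)$ be the confluent hypergeometric function. Then
$$\tau(z):=E(t\mid x)=\frac{M'(z)}{M(z)},\qquad R_0:=R(0;a,b)=2E_0\{Z\tau(Z)^2\}.$$
Under $\theta=0$, $Z$ has the Gamma$(p/2)$ law. Note that
$$0<\tau\le\min\{1,\ \beta e^z/a\}.\tag{3.3.4}$$

Let $J$ have the distribution
$$P(J=j)=\frac{(\beta)_j}{(a+\beta)_j}\,\frac{z^j}{j!\,M(z)},\qquad j\ge0 .$$
Then $EJ=z\tau$ and $EJ^2\le z+z^2$. Differentiating these weights and using the covariance inequality, we obtain
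$$0\le-\partial_a(z\tau)=\operatorname{Cov}\Big(J,\sum_{i<J}\frac1{a+\beta+i}\Big)\le\frac{z+z^2}{a}$$
and
$$\partial_b(z\tau)=\operatorname{Cov}\Big(J,\sum_{i<J}\frac{a}{(\beta+i)(a+\beta+i)}\Big)\ge\frac{a\operatorname{Cov}(J,1_{J>0})}{\beta(a+\beta)}=\frac{a}{\beta(a+\beta)}\,\frac{z\tau}{M}.$$

Fix $a=q/2$ and let $\beta\downarrow0$. For either parameter, $\partial R_0=4E_0\{\tau\,\partial(Z\tau)\}$. The first bound, (3.3.4) and dominated convergence give $\partial_aR_0\to0$.

For $z\ge1$ and $\beta\le1$,
$$z^{p/2}e^{-z}M'(z)\ge\frac{1}{B(a,\beta)}\int_0^zu^{a-1}(1-u/z)^\beta e^{-u}\,du\ge\frac{C}{B(a,\beta)},$$
where $C=\int_0^1u^{a-1}(1-u)e^{-u}\,du$. The second bound therefore yields
$$\partial_bR_0\ge\frac{4aC}{(a+\beta)\,\beta B(a,\beta)\,\Gamma(p/2)}\int_1^\infty\frac{M'}{M^3}\,dz .$$
The last integral equals $1/\{2M(1)^2\}\ge1/(2e^2)$, and $\beta B(a,\beta)\to1$. Hence $\partial_bR_0$ stays bounded away from zero.

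We can thus choose $b_0\in(-1,0)$ such that, at $a=q/2$,
$$\partial_bR_0>0,\qquad \frac{-\partial_aR_0}{\partial_bR_0}<\frac{|b|\,p}{q}\qquad(-1<b<b_0).\tag{3.3.5}$$

*Step 3: proof of (ii).* Fix $b\in(-1,b_0)$. Suppose that $a_j<q/2$, $a_j\to q/2$, and the estimator with parameters $(a_j',b_j')$ dominates the one with parameters $(a_j,b)$.

The leading term of (3.3.1) forces $a_j'(a_j'-q)\le a_j(a_j-q)$. Thus $a_j\le a_j'\le q-a_j$, and $a_j'\to q/2$. Pass to a subsequence along which $b_j'\to b_*\in[-1,\infty]$. We exclude three cases.

* If $b_*>b$, choose $b''\in(b,b_*)$. By Lemma 2.1(ii), $\liminf R(0;a_j',b_j')\ge R(0;q/2,b'')>R(0;q/2,b)$. This contradicts dominance.
* If $b_*=-1$, then (3.3.4) gives $R(\theta;a_j',b_j')\to|\theta|^2$. This contradicts the boundedness of $R(\theta;q/2,b)$.
* If $-1<b_*<b$, then $R(\theta;q/2,b_*)\le R(\theta;q/2,b)$ for all $\theta$. This contradicts (3.3.3).

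Therefore $b_j'\to b$. Normalize the nonzero vectors $(a_j'-a_j,\ b_j'-b)$ to unit length. Along a subsequence they converge to a unit vector $(\xi,\zeta)$ with $\xi\ge0$. By the mean value theorem,
$$\xi\,\partial_aR(\theta;q/2,b)+\zeta\,\partial_bR(\theta;q/2,b)\le0\qquad\text{for every }\theta .$$
Using (3.3.2) for large $\theta$, and then taking $\theta=0$, we get
$$\frac{|b|\,p}{q}\,\xi\ \le\ \zeta\ \le\ \frac{-\partial_aR_0}{\partial_bR_0}\,\xi .$$
By (3.3.5), this forces $\xi=\zeta=0$, a contradiction. ∎

**Remark 3.3.1.** Part (ii) shows that the suggestion of Morris and Lysy fails for the full family (1.1.2), even if the improving prior may have any index. We do not determine all the pairs $(c,b)$ with $b<0$ for which it holds.

## 4. Unknown Variance

Now let $X\sim N_p(\theta,\sigma^2I_p)$ and $S\sim\sigma^2\chi^2_n$ be independent, with $n\ge1$. The loss is $|\delta-\theta|^2/\sigma^2$. Give $\theta/\sigma$ the prior (1.1.1) with mixing density $h_c$ from (3.1.1), and give $\sigma$ the invariant prior $d\sigma/\sigma$.

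Put $K=(p+n)/2$, $w=|x|^2/s$ and $u=\lambda w$. Integrating out $\theta$ and $\sigma$ gives the Bayes estimator
$$\tilde\delta_c=\{1-\phi(w)/w\}x,\qquad \phi(w)=Eu .$$
Here the expectation is taken under the $\nu$-density
$$f(\lambda)\propto\lambda^{a}g(\lambda)(1+u)^{-K-1},\qquad a=c/2,$$
with $g$ as in Remark 3.2.1. The function $g$ does not depend on $c$. Its logarithmic derivative
$$G(\lambda)=-\lambda g'(\lambda)/g(\lambda)=l(1^-)-l(1-\lambda)$$
is nonnegative and nondecreasing, with $G(0^+)=0$.

**Theorem 4.1.** *Let $h$ be a Faith density and let $0<c,c'<p+n$. Then $\tilde\delta_{c'}$ dominates $\tilde\delta_c$ if and only if*
$$c<c'\qquad\text{and}\qquad\frac1{p+n-c}+\frac1{p+n-c'}\le\frac2{n+2}.\tag{4.1}$$
*When (4.1) holds, the dominance is strict.*

**Proof.** By the identity of Efron and Morris [4], the risk is $p+E_{\theta,\sigma}\{T(W)/W\}$, where $W=|X|^2/S$ and
$$T=(n+2)\phi^2-2q\phi-4(1+\phi)\,w\phi' .$$
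With $y=1+\phi$, this becomes
$$T=(n+2)y^2-4Ky-4y\,w\phi'+(n+2+2q).\tag{4.2}$$

Differentiation gives
$$w\phi'=\phi-(K+1)\operatorname{Cov}\Big(u,\frac u{1+u}\Big),\qquad \lambda\frac{df}{d\lambda}=\Big\{a-G-(K+1)\frac u{1+u}\Big\}f .$$
Integrate the $\lambda$-derivatives of $(u-\phi)f$ and of $(1+u)f$ over $(0,1)$. Using (2.3) with $w$ in place of $z$, we obtain
$$w\phi'=\int P\,(\mu-\phi)\,d\omega_G,\qquad K-(K-a)y=I:=\int P\,(1+\mu)\,d\omega_G.\tag{4.3}$$
In particular, $0\le w\phi'\le\min(\phi,I)$. Also
$$y=Y(1-I/K),\qquad\text{where } Y=K/(K-a).$$

Let the subscripts $1,2$ refer to $c,c'$. The second inequality in (4.1) is equivalent to
$$(n+2)(Y_1+Y_2)\le4K.\tag{4.4}$$

*Sufficiency.* Assume (4.1). The ratio $f_2/f_1$ is strictly increasing, so Lemma 2.3 gives $y_2>y_1$ and $I_2\ge I_1$. Since $1-I_1/K=y_1/Y_1>0$, (4.4) implies
$$(n+2)(y_1+y_2)\le(n+2)(Y_1+Y_2)(1-I_1/K)\le4K-4I_1 .$$
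Put $d_i=\mu_i-\phi_i\ge0$, so that $1+\mu_1=y_1+d_1$. By (4.2), (4.3) and $P_2\ge P_1$,
$$\begin{aligned}
\tfrac14(T_1-T_2)&\ge(y_2-y_1)I_1+y_2\,w\phi_2'-y_1\,w\phi_1'\\
&\ge\int P_1\{(y_2-y_1)(y_1+d_1)+y_2d_2-y_1d_1\}\,d\omega_G\\
&=\int P_1\{(y_2-y_1)(d_1+d_2)+y_1(\mu_2-\mu_1)\}\,d\omega_G .
\end{aligned}$$
The last integrand is nonnegative. It is positive on $(0,1)$, and also at $1$ if $f_1(1^-)>0$.

Either $\omega_G$ gives positive mass to $(0,1)$, or $g$ is constant and $f_1(1^-)>0$. In both cases $T_1(w)>T_2(w)$ for every $w>0$, so the dominance is strict.

*Necessity.* Comparing risks at $\theta=0$, as in Lemma 2.1(ii), shows that dominance requires $c<c'$.

The argument of Lemma 2.1(iii), with $A=a<K$, gives
$$\phi(w)\to\frac{B(a+1,K-a)}{B(a,K+1-a)}=\frac a{K-a}\qquad(w\to\infty).$$
Thus $y\to Y$, and (4.3) gives $I\to0$ and $w\phi'\to0$. Moreover $|T(w)|\le C\min(w,1)$ for some constant $C$.

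Take $\sigma=1$ and split the expectation as for (2.1). Dominated convergence gives
$$|\theta|^2\{R(\theta,\tilde\delta_c)-R(\theta,\tilde\delta_{c'})\}\to n\,(Y_2-Y_1)\{4K-(n+2)(Y_1+Y_2)\}.$$
Since $Y_2>Y_1$, dominance requires (4.4). ∎

**Corollary 4.1.** *For the beta densities (1.1.2) with fixed $b\ge0$, every $\tilde\delta_c$ with $0<c<p-2$ is strictly dominated by the admissible estimator $\tilde\delta_{p-2}$.*

**Proof.** Condition (4.1) holds with $c'=p-2$. Maruyama and Strawderman [12, Theorem 1.1, Case II] prove that the Bayes estimator with $h(t)=t^b(1-t)^{-2}$ is admissible among all estimators when $b\ge0$ and $p\ge3$. ∎

**Remark 4.1.** The inadmissibility of the estimators with $c<p-2$ is due to Maruyama and Strawderman [10]. Corollary 4.1 adds an admissible estimator that dominates them.

**Remark 4.2.** Sufficiency in Theorem 4.1 does not require normality. Let $S=|V|^2$ with $V\in\mathbf R^n$. Suppose that $(X,V)$ has finite second moments and density
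$$\sigma^{-p-n}F_0\{(|x-\theta|^2+|v|^2)/\sigma^2\}.$$
By the identities of Kubokawa and Srivastava [9], the difference in risk from $X$ is the integral of $T(w)/w$ against the same expression with $F_0(r)$ replaced by $\frac12\int_r^\infty F_0$. Since $T_2<T_1$ pointwise, (4.1) gives strict dominance for all these distributions at once.

## Appendix

**Proof of Lemma 3.1.1.** Regard
$$\bar L=\tfrac12(L_1+L_2),\qquad \eta=\tfrac12(L_1-L_2)$$
as functions of $\lambda=1-t$. By (i), $\bar L$ is nondecreasing, and
$$\bar L(0^+)=(2q-c_1-c_2)/4 .$$
By (ii), $\eta$ is nonnegative and nonincreasing, and
$$\eta(0^+)=(c_2-c_1)/4>0 .$$
In particular $\eta$ is bounded, so $\bar L$ is integrable under both posteriors. Since $\lambda\{\log(k_2/k_1)\}'=2\eta$, the ratio $f_2/f_1$ is nondecreasing and nonconstant. Thus Lemma 2.3 applies.

**Claim 1.** *Dominance implies $c_1+c_2\le2q$.*

**Proof.** By Lemma 2.1(iii),
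$$|\theta|^2\{R(\theta,\delta_{h_1})-R(\theta,\delta_{h_2})\}\to(c_2-c_1)(2q-c_1-c_2),$$
and $c_2>c_1$. ∎

From now on assume $c_1+c_2\le2q$, so that $\bar L\ge0$. Fix $z>0$ and take
$$\gamma=\tfrac12(\rho_1+\rho_2).$$

**Claim 2.** *$\frac12(Q_1-Q_2)=H_1+H_2$, where*
$$H_1=-\int_0^1\eta\,(u-\gamma)(f_1+f_2)\,d\nu,\qquad H_2=\int_{[0,1]}\{P_2(\mu_2-\gamma)-P_1(\mu_1-\gamma)\}\,d\omega_{\bar L}.$$

**Proof.** Apply (2.2) to each prior and subtract. The terms $(\rho_i-\gamma)^2$ are equal, so they cancel. Substitute $L_1=\bar L+\eta$ and $L_2=\bar L-\eta$, and use (2.3) with $G=\bar L$. ∎

**Claim 3.** *$H_1\ge0$.*

**Proof.** Under the density $(f_1+f_2)/2$, the mean of $u$ is $\gamma$. Hence $H_1=-2\operatorname{Cov}(\eta,u)$ under that density. This is nonnegative because $\eta$ is nonincreasing in $\lambda$ and $u$ is increasing. ∎

**Claim 4.** *$H_2>0$.*

**Proof.** The integrand equals
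$$(P_2-P_1)(\mu_2-\gamma)+P_1(\mu_2-\mu_1).$$
By Lemma 2.3, $\mu_2\ge\rho_2>\gamma$, and both summands are nonnegative. At $s=0$ their sum is $\rho_2-\rho_1>0$. For $0<s<1$ the first summand is positive. It is also positive at $s=1$ if $f_1(1^-)>0$.

If $\bar L\not\equiv0$, then $\omega_{\bar L}([0,1))>0$, so $H_2>0$.

If $\bar L\equiv0$, then $k_1k_2$ is a positive multiple of $\lambda^q$. The limits $k_1(1^-)$ and $k_2(1^-)$ are finite, so both are positive. The unit mass of $\omega_{\bar L}$ at $1$ then gives $H_2>0$. ∎

Claims 2, 3 and 4 show that $Q_2(z)<Q_1(z)$ for every $z>0$. By Lemma 2.1(i), $\delta_{h_2}$ strictly dominates $\delta_{h_1}$. Together with Claim 1, this proves the lemma. ∎
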